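\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\pmin}{p_{\min}}

\title{A Resolution Threshold for Learning Clusters with the InfoNCE Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

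\begin{document}
\maketitle

\begin{abstract}
The InfoNCE loss pulls an image toward its own augmentations and pushes it away from all other images, including those with the same content. We determine when its minimizers nevertheless map each cluster of images to a single point. Let $\kappa$ be the average of the loss's kernel $e^{\beta(v^\top v'-1)}$ over the sphere, and let $\lambda$ measure how well the augmentations are intertwined relative to the function class. If every cluster has mass at most a constant times $\lambda\kappa$, and the class can express the clusters, then every minimizer is exactly cluster-preserving. This holds in every dimension, for every number of negative samples, for unequal clusters and for disjoint augmentation sets. For fixed $\lambda<1$ the threshold is optimal up to a constant factor, again in every dimension and for every number of negatives. The result is stable under approximate minimization and label noise. For $K$ clusters of comparable size it gives exact recovery in dimension $O(\log K)$, and linear probe error $O(\alpha\log K)$ with $K$ negatives when a fraction $\alpha$ of positive pairs cross clusters.
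\end{abstract}

\section{Introduction}

Contrastive learning (CL) with the InfoNCE loss \citep{oord2018,chen2020} produces representations in which images with the same content lie close together. The loss does not ask for this. It rewards agreement between an image and its augmentations, and it treats two different dogs as a negative pair. The augmentations of different images rarely coincide, so any explanation must involve the function class \citep{saunshi2022}.

\citet{parulekar2023} proposed one. If the augmentations within a cluster are \emph{intertwined}, then no function in the class can split the cluster without also splitting some positive pairs. They proved that InfoNCE then preserves clusters, provided that representations take values in a hypercube and that some cluster-preserving representation is exactly uniform on it. This requires at least $2^d$ clusters, divisible into $2^d$ groups of equal mass. Without this realizability condition, their result covers only nearly uniform representations, and it needs both the number of negatives and the inverse temperature to be exponential in $d$.

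The question thus remained open for the loss as it is used: on the sphere, with a given number of negatives, and with clusters of unequal size. In this setting there is a real trade-off. Splitting a cluster lowers the uniformity term, and one must decide whether the loss of alignment outweighs this gain. The decision has to be made without knowing the best arrangement of the clusters, which is a Thomson-type problem.

\medskip
\noindent\textbf{Main Contributions.} We show that a single number governs the trade-off. At inverse temperature $\beta$, let $\kappa$ be the mean of $e^{\beta(v^\top v'-1)}$ over uniformly random points $v,v'$ of the output space. We call $\kappa$ the \emph{resolution} of the loss. Let $\lambda$ be the intertwining constant of Section~\ref{sec:class}.

\medskip
\noindent\textbf{(Light Clusters)} If all cluster masses are below a constant times $\lambda\kappa$, then the excess loss of any representation in the class bounds its spread within clusters. In particular, all minimizers over a class that can express the clusters are exactly cluster-preserving (Theorem~\ref{thm:main}). The constants are absolute. There is no further condition on the dimension, the number of negatives, the temperature or the balance of the clusters. The theorem holds on the sphere, on the hypercube, and on every other compact set of unit vectors.

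\medskip
\noindent\textbf{(Downstream Tasks)} On the sphere, different clusters also stay apart. For $K$ clusters of comparable mass, with $\lambda K$ large, dimension $O(\lambda^{-1}\log K)$ suffices for every minimizer to recover the partition exactly, even with one negative sample. If a fraction $\alpha$ of positive pairs cross clusters and there are at least $\lambda K$ negatives, the linear probe error is $O(\alpha\lambda^{-1}\log K)$ (Corollary~\ref{cor:probe}).

\medskip
\noindent\textbf{(Heavy Clusters)} For each $\lambda<1$, preservation can fail as soon as the masses exceed a constant multiple of $\kappa$, in every dimension and for every number of negatives. The linear dependence on $\lambda$ is also optimal in high dimension (Theorem~\ref{thm:converse}). Finally, on the hypercube at low temperature, we remove the near-uniformity hypothesis from the agnostic theorem of \citet{parulekar2023}. We also reduce its inverse temperature from exponential to logarithmic in $d$ (Theorem~\ref{thm:cube}).

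\subsection{Related Work}

\citet{wang2020} analyzed InfoNCE with infinitely many negatives through alignment and uniformity. \citet{wangliu2021} and \citet{kukleva2023} observed that lowering the temperature moves CL from grouping similar images toward discriminating instances. Our results locate such a transition.

Several analyses assume that positive pairs are independent given their cluster \citep{arora2019}. Under this assumption, which implies $\lambda=1$, \citet{awasthi2022} proved that optimal representations are constant on clusters. We use their device of replacing each cluster by a random representative. \citet{nguyen2026} describe optimal arrangements of imbalanced classes for $d\ge K-1$ by minimizing a lower bound over unit-norm class means. \citet{lee2025} found the exact collapse threshold, at temperature about $1/\log K$, for a mixture of the supervised and self-supervised losses. Theirs is the closest earlier threshold. It concerns one fully symmetric distribution of positive pairs, with equal classes, a full batch and dimension at least the number of instances minus one, where the minimizers can be written down. Our theorem applies when no such description is available.

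For the spectral contrastive loss, \citet{haochen2021} proved linear probe guarantees without conditional independence. \citet{haochen2023} extended them to restricted function classes, obtaining error of order $\alpha/\lambda$ in dimension $K$. Corollary~\ref{cor:probe} is a counterpart for InfoNCE and classification error. It loses logarithmic factors in the rate and needs exponentially smaller dimension. Other guarantees for InfoNCE require the model to approximate a bounded log density ratio of positive pairs \citep{lin2025}, or retain a within-cluster discrepancy of the learned representation as a term in the bound \citep{wang2026}. We bound the within-cluster spread by the excess loss itself.

\section{Problem Formulation}

\textbf{Images and clusters.} Let $D$ be a finite set of images, partitioned into clusters $\Gamma_1,\dots,\Gamma_K$, and let $c(x)$ be the cluster of $x$. None of our bounds depends on $|D|$. Anchors and negatives are drawn from a distribution $\mu$ on $D$. The cluster masses are $p_c=\mu(\Gamma_c)>0$, with extremes $\pmin$ and $\pmax$.

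\textbf{Augmentations.} A positive pair $(x,x^+)$ has $x\sim\mu$ and an arbitrary conditional law for $x^+$. This covers two random views of one image, and also a natural image paired with its augmentation. We assume that every image in $D$ occurs with positive probability as $x$ or as $x^+$. The label noise is $\alpha=\PP[c(x)\ne c(x^+)]$.

\textbf{Representations.} Fix a nonempty compact set $\Omega\subseteq\Sp$ and a class $\G$ of maps $g:D\to\Omega$. A \emph{code} is a tuple $u\in\Omega^K$, and it defines the representation $g_u(x)=u_{c(x)}$. Representations of this form are \emph{cluster-preserving}.

\subsection{InfoNCE loss}

Fix $\beta>0$ and $\ell\ge1$. For $v,v'$ in the unit ball put
\[
\Delta(v,v')=\beta(1-v^\top v'),\qquad k(v,v')=e^{-\Delta(v,v')}\in(0,1].
\]
The kernel $k$ is positive semidefinite, and $\Delta(v,v')=\frac\beta2\|v-v'\|^2$ for unit vectors. Draw negatives $x_1^-,\dots,x_\ell^-\sim\mu$ independently of each other and of $(x,x^+)$. Write
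\[
\Delta^+=\Delta(g(x),g(x^+)),\qquad S=\sum_{n=1}^{\ell}k(g(x),g(x_n^-)).
\]
The InfoNCE loss is
\[
\LL(g)=-\E\log\frac{e^{\beta g(x)^\top g(x^+)}}{e^{\beta g(x)^\top g(x^+)}+\sum_ne^{\beta g(x)^\top g(x^-_n)}}=\E\log\big(1+e^{\Delta^+}S\big).
\]
Let $\U(g)=\E\log(1+S)$ be the value it would take with perfect alignment. We abbreviate $\U(u)=\U(g_u)$ and set $\LL^*=\min_{u\in\Omega^K}\U(u)$. A code attaining this minimum is \emph{optimal}. Since $0\le\Delta^+\le2\beta$, every code satisfies
\begin{equation}\label{eq:noise}
\U(u)\le\LL(g_u)\le\U(u)+2\beta\alpha .
\end{equation}

\begin{definition}[Resolution]
For measures on $\Omega$ write $\langle\nu,\nu'\rangle=\iint k\,d\nu\,d\nu'$. The \emph{resolution} is $\kappa=\min_\nu\langle\nu,\nu\rangle$, where $\nu$ ranges over probability measures on $\Omega$. We also set $w=\min(1,\ell\kappa)$.
\end{definition}

The number $1/\kappa$ is the capacity of $\Omega$ for the kernel $k$, also called its maximum diversity \citep{leinster2016}. It counts the regions of $\Omega$ that the loss can tell apart. On the sphere and on the hypercube, the uniform measure $\sigma$ has constant potential. Hence $\langle\nu,\nu\rangle=\langle\sigma,\sigma\rangle+\langle\nu-\sigma,\nu-\sigma\rangle$, and $\kappa=\langle\sigma,\sigma\rangle$. On $\{\pm d^{-1/2}\}^d$ this equals $((1+e^{-2\beta/d})/2)^d$. For $\theta$ uniform on $\Sp$ we have the standard bound $1\le\E e^{s\theta_1}\le e^{s^2/(2d)}$, so on the sphere
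\begin{equation}\label{eq:kappa}
e^{-\beta}\le\kappa\le e^{-\beta+\beta^2/(2d)} .
\end{equation}

\section{Bounded Function Class}\label{sec:class}

We need a quantitative version of the statement that splitting a cluster also splits positive pairs. Given $x\sim\mu$, let $x'$ be a fresh draw from $\mu$ conditioned on the cluster of $x$. Let $\psi(t)=\min(t,\sqrt t)$. The \emph{misalignment} and the \emph{spread} of $g$ are
\[
A(g)=\E\,\psi(\Delta^+),\qquad V(g)=\E\big[1-k(g(x),g(x'))\big].
\]

\begin{assumption}[Intertwining]\label{as:int}
There is $\lambda\in(0,1]$ with $A(g)\ge\lambda V(g)$ for all $g\in\G$.
\end{assumption}

\begin{assumption}[Expressivity]\label{as:exp}
$\G$ contains $g_u$ for some optimal code $u$.
\end{assumption}

Assumption~\ref{as:exp} holds for a network with a linear last layer whose previous layer can compute the cluster indicators. Unlike realizability, it places no condition on the number or the masses of the clusters. Assumption~\ref{as:int} is needed only on average over clusters. Here are three sufficient conditions, all of which use $\psi(t)\ge\min(t,1)\ge1-e^{-t}$.

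\textbf{Expanding clusters.} Suppose that
\begin{equation}\label{eq:poincare}
\E(f(x)-f(x^+))^2\ge\lambda_0\,\E(f(x)-f(x'))^2
\end{equation}
for all $f:D\to\mathbb R$, where $\lambda_0\le 1$. Since $1-k$ is half a squared distance in the feature space of $k$, every $g$ then satisfies Assumption~\ref{as:int} with $\lambda=\lambda_0$.

\textbf{Expansion relative to the class.} Suppose that \eqref{eq:poincare} holds only for the coordinates of maps in $\G$. This is an averaged form of the assumption of \citet{haochen2023}. It also follows, with $\lambda_0=\delta/2$, from the $\delta$-regularity of \citet{parulekar2023}, which we recall in Section~\ref{sec:cube}. Summing over coordinates gives $\E\Delta^+\ge\lambda_0V(g)$. As $\psi(t)\ge t/\sqrt{1+2\beta}$ on $[0,2\beta]$, we may take $\lambda=\lambda_0/\sqrt{1+2\beta}$.

\textbf{Disjoint augmentations.} The following example is in the spirit of \citet{saunshi2022}. An image is a pair $x=(c,s)$ with a style vector $s$, and its only augmentation is $x^+=(c,-s)$. Let $\G$ consist of the normalized linear encoders $(a_c+Ws)/\|a_c+Ws\|$ that are defined on $D$. The vector $a_c$ is a positive combination of $g(x)$ and $g(x^+)$. Unless these are antipodal, its direction therefore lies on the shorter arc between them. In all cases
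\[
\|g(x)-g(x')\|\le\|g(x)-g(x^+)\|+\|g(x')-g(x'^+)\| .
\]
Squaring and truncating shows that Assumption~\ref{as:int} holds with $\lambda=1/4$. Taking $W=0$ gives Assumption~\ref{as:exp}.

\section{Results for Light Clusters}\label{sec:light}

Our main inequality makes no assumption on the representation or on the augmentations.

\begin{theorem}\label{thm:ineq}
If $\pmax\le10^{-4}\kappa$, then every map $g:D\to\Omega$ satisfies
\[
\LL(g)-\LL^*\ \ge\ w\Big(\frac{A(g)}{1250}-50\,\frac{\pmax}{\kappa}\,V(g)\Big).
\]
\end{theorem}

\begin{proof}[Proof sketch]
Suppose first that every anchor has partition function $\E[S\mid x]$ of order at least $\ell\kappa$. Misalignment then costs order $w$ per unit. The anchor's own cluster supplies at most a share $O(\pmax/\kappa)$ of the partition function. Hence collapsing every cluster to a random representative costs only $O(wV(g)\pmax/\kappa)$.

The difficulty is that $g$ may place anchors in sparse regions, where misalignment is nearly free and collapsing is expensive. We therefore let images relocate at a price of $w/25$ per unit mass, and take the best relocation. A maximum principle, valid for every $\ell$, shows that the relocated representation has no sparse region. A duality argument for the kernel $k$ then shows that the relocated mass is large enough to account for all the sparse anchors of $g$. The gain from relocation pays for their misalignment. Appendix~\ref{app:main} has the full proof.
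\end{proof}

Call $g\in\G$ an \emph{$\epsilon$-minimizer} if $\LL(g)\le\inf_\G\LL+\epsilon$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:int} holds and $\pmax\le10^{-5}\lambda\kappa$. Then every $g\in\G$ satisfies
\[
\lambda V(g)\le A(g)\le4000\,\frac{\LL(g)-\LL^*}{w}.
\]
If Assumption~\ref{as:exp} also holds, every $\epsilon$-minimizer has $V(g)\le4000(\epsilon+2\beta\alpha)/(\lambda w)$. If moreover $\alpha=0$, then $g\in\G$ minimizes $\LL$ over $\G$ if and only if $g=g_u$ for an optimal code $u$. In particular, every minimizer is cluster-preserving.
\end{theorem}

\begin{proof}
We have $50(\pmax/\kappa)V(g)\le A(g)/2000$ and $\frac1{1250}-\frac1{2000}\ge\frac1{4000}$, so Theorem~\ref{thm:ineq} gives the first claim. Assumption~\ref{as:exp} and \eqref{eq:noise} give $\inf_\G\LL\le\LL^*+2\beta\alpha$, which proves the second. If $\alpha=0$, then $\min_\G\LL=\LL^*$, and a minimizer has $V(g)=A(g)=0$. The first equality makes $g$ constant on the anchors of each cluster, and the second extends this to their augmentations. So $g=g_u$ with $\U(u)=\LL^*$. The converse follows from \eqref{eq:noise}.
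\end{proof}

\subsection{Downstream Guarantees}

A cluster-preserving representation may still merge different clusters. On the sphere we rule this out in modest dimension. Let $B=\pmax/\pmin$, and define the linear probe error
\[
\mathrm{Err}(g)=\inf_{a_1,\dots,a_K\in\mathbb R^d}\ \PP_{x\sim\mu}\Big[a_{c(x)}^\top g(x)\le\max_{c\ne c(x)}a_c^\top g(x)\Big].
\]
A probe that identifies the cluster also solves every task that is constant on clusters.

\begin{theorem}\label{thm:recover}
There is an absolute constant $C$ with the following property. Let $\Omega=\Sp$, let Assumption~\ref{as:int} hold, and suppose that
\[
\pmax\le10^{-5}\lambda\kappa,\qquad\beta\ge CB,\qquad d\ge C\beta\kappa/\pmin .
\]
Then for every $g\in\G$ there is a code $u$ with $\Delta(u_c,u_{c'})>1$ for all $c\ne c'$ such that
\[
\mathrm{Err}(g)\le5\,\E\big[1-k(g(x),u_{c(x)})\big]\le C\,\frac{\kappa}{\pmin}\cdot\frac{\LL(g)-\LL^*}{w}.
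\]
\end{theorem}

The proof is in Appendix~\ref{app:recover}. We apply it at the lowest temperature that it allows.

\begin{corollary}\label{cor:probe}
There is an absolute constant $C$ with the following property. Let $\Omega=\Sp$, $\log(\lambda K)\ge CB$ and $d\ge CB\lambda^{-1}\log K$. Choose $\beta$ so that $\kappa=10^5\pmax/\lambda$, and let Assumptions~\ref{as:int} and~\ref{as:exp} hold. Then for every $\ell\ge1$, every $\epsilon$-minimizer satisfies
\[
\mathrm{Err}(g)\le\frac{CB}{\lambda}\,(\epsilon+\alpha\log K)\,\max\Big(1,\frac{\lambda K}{\ell}\Big).
\]
If $\epsilon=\alpha=0$, two images have the same representation if and only if they lie in the same cluster.
\end{corollary}

\begin{proof}
As $\beta$ grows, $\kappa$ decreases continuously from $1$ to $0$. Since $1/K\le\pmax\le B/K$, the required $\beta$ exists, and \eqref{eq:kappa} gives $\log(\lambda K/(10^5B))\le\beta\le2\log K$. Also $\kappa/\pmin=10^5B/\lambda$ and $w\ge\min(1,\ell/(\lambda K))$. For large $C$, Theorem~\ref{thm:recover} thus applies, with $\LL(g)-\LL^*\le\epsilon+2\beta\alpha$. The last claim follows from $\mathrm{Err}(g)=0$ and Theorem~\ref{thm:main}.
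\end{proof}

\section{Results for Heavy Clusters}

The condition on $\pmax$ cannot be dropped. Consider the \emph{two-image instance}, in which $\Gamma_c=\{(c,+),(c,-)\}$ and each image of $\Gamma_c$ has mass $p_c/2$. The augmentation flips the sign with probability $\lambda/2$ and otherwise does nothing. Let $\G$ consist of all maps into $\Sp$. Then $\alpha=0$, and \eqref{eq:poincare} holds with equality for $\lambda_0=\lambda$. So Assumptions~\ref{as:int} and~\ref{as:exp} both hold.

\begin{theorem}\label{thm:converse}
Let $d\ge2$, $\ell\ge1$ and $\lambda\in(0,1)$. In the two-image instance, no minimizer of $\LL$ is cluster-preserving if either of the following holds.
\begin{enumerate}
\item[(a)] $\pmin>32\kappa/(1-\lambda)^2$.
\item[(b)] $d\ge K\ge2$, $\lambda\le1/4$, $\kappa\le1/8$, and all masses equal $1/K>4\lambda\kappa$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:heavy}. Part (b) is a finite-$\ell$ version of the instability found by \citet{lee2025}.

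For fixed $\lambda<1$ and $K$ equal clusters, Theorems~\ref{thm:main} and~\ref{thm:converse}(a) place the transition at $\kappa\asymp1/K$, whatever the number of negatives. When $K$ is large and $d\ge\log^2K$, this means $\beta=\log K+O_\lambda(1)$, by \eqref{eq:kappa}. In fixed dimension $\kappa\asymp\beta^{-(d-1)/2}$ for large $\beta$, and the transition is at $\beta\asymp K^{2/(d-1)}$.

\subsection{The Hypercube at Low Temperature}\label{sec:cube}

The proof of Theorem~\ref{thm:converse} splits clusters by a small distance. This is impossible on the hypercube at low temperature, where we can also treat heavy clusters.

We use the agnostic setting of \citet{parulekar2023}. Here $\alpha=0$, and $\G$ consists of all maps $g=d^{-1/2}(f_1,\dots,f_d)$ with each $f_j$ in a class $\F$ of $\{\pm1\}$-valued functions. Their inverse temperature is $b=\beta/d$ in our normalization. They make two assumptions. The class is \emph{closed}: if $f\in\F$ splits a cluster, then resetting $f$ to either constant on that cluster gives a member of $\F$. It is also \emph{$\delta$-regular}: for all $f\in\F$ and all $c$,
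\[
\PP[x\in\Gamma_c,\ f(x)\ne f(x^+)]\ge\delta\,m_{f,c},\qquad\text{where }m_{f,c}=\min_{s=\pm1}\mu\{x\in\Gamma_c:f(x)\ne s\}.
\]
Let $M(g)=\sum_{j,c}m_{f_j,c}$ and $H(g)=\sum_j\PP[f_j(x)\ne f_j(x^+)]$.

\begin{theorem}\label{thm:cube}
If $\F$ is closed and $\delta$-regular for some $\delta\in(0,1]$, then every minimizer $g$ of $\LL$ over $\G$ satisfies
\[
\delta M(g)\le H(g)\le2d\Big(\frac{2^d}{\ell}+\frac{e^{-\delta b/2}}{b}\Big).
\]
\end{theorem}

Suppose that two independent images, natural or augmented, fall in a given cluster and are separated by some $f_j$ with probability at least $\epsilon$. One of the two must then carry the minority label, so $\epsilon\le2(M(g)+H(g))\le4H(g)/\delta$. Hence $g$ is not a minimizer once $\ell\ge Cd2^d/(\delta\epsilon)$ and $b\ge C\delta^{-1}\log(2d/(\delta\epsilon))$, for an absolute constant $C$. \citet{parulekar2023} reached this conclusion for nearly uniform $g$, $\delta\ge0.4$ and $b\ge C2^d\log(C/\epsilon)$, and left the non-uniform case open.

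\section{Conclusion}

With intertwined augmentations, InfoNCE preserves clusters when they are all light compared with the resolution of the loss, and it can split them when they are heavy. The number of negatives affects the stability of this conclusion, but it changes the threshold by at most a constant factor.

Our results concern exact and approximate minimizers of the population loss, and do not address training dynamics. The constants are large and we have not optimized them. The converse is a worst-case statement over instances. Separation of clusters, unlike preservation, is proved only for imbalance $B=O(\log(\lambda K))$. We do not know the weakest condition on $B$ under which it holds.

\appendix

\section{Proof of Theorem~\ref{thm:ineq}}\label{app:main}

\subsection{Two Preliminary Lemmas}

\begin{lemma}\label{lem:sums}
Let $S_n$ be a sum of $n\ge0$ i.i.d.\ random variables in $[0,1]$ with mean $q>0$. Then
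\begin{align}
\E\frac1{1+S_n}&\le\frac1{(n+1)q},&\E\frac1{(1+S_n)^2}&\le\frac2{(n+1)(n+2)q^2},\label{eq:upper}\\
\E\frac{S_\ell}{1+S_\ell}&\ge\frac{\ell q}{2+\ell q},&\E\log(1+S_\ell)&\ge\log\Big(1+\frac{\ell q}2\Big).\label{eq:lower}
\end{align}
\end{lemma}

\begin{proof}
The functions in \eqref{eq:upper} are convex, so their means can only increase if $S_n$ is replaced by $Y\sim\mathrm{Bin}(n,q)$. Shifting the index in the binomial sum gives $\E\frac1{1+Y}\le\frac1{(n+1)q}$ and $\E\frac1{(1+Y)(2+Y)}\le\frac1{(n+1)(n+2)q^2}$. Since $2+Y\le2(1+Y)$, this proves \eqref{eq:upper}.

Put $a=\ell q$. For $t\in[0,1]$, symmetry and Jensen's inequality give
\[
\E\frac{S_\ell}{1+tS_\ell}\ge a\,\E\frac1{1+t+tS_{\ell-1}}\ge\frac a{1+t(1+a)} .
\]
The case $t=1$ is the first bound in \eqref{eq:lower}. Integrating over $t$ gives $\E\log(1+S_\ell)\ge\frac a{1+a}\log(2+a)$. This is at least $\log(2+a)-\log2$, because $2+a\le2^{1+a}$.
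\end{proof}

The next lemma is the rounding argument of \citet{awasthi2022}, in the form we need.

\begin{lemma}\label{lem:round}
Let $h:\operatorname{supp}\mu\to\Omega$. Draw $x_c\sim\mu(\cdot\mid\Gamma_c)$ independently for each $c$, and put $u_c=h(x_c)$. Let $N$ be the number of negatives in the cluster of the anchor $x$, and let $T$ be the sum of $k(h(x),h(x_n^-))$ over the other negatives. Then $\E\,\U(u)\le\E\log(1+N+T)$.
\end{lemma}

\begin{proof}
Condition on the cluster $c$ of the anchor and on the clusters of the negatives. Let $N_{c'}$ count the negatives in $\Gamma_{c'}$. The corresponding term of $\E\,\U(u)$ is the mean of
\[
\log\Big(1+N+\sum_{c'\ne c}N_{c'}\,k(h(x_c),h(x_{c'}))\Big).
\]
We may realize $x_c$ as the anchor, and each $x_{c'}$ with $N_{c'}>0$ as a uniformly chosen negative in $\Gamma_{c'}$. These variables have the required joint law. Averaged over the choices, the inner sum equals $T$. The claim follows by concavity of the logarithm.
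\end{proof}

\subsection{A Maximum Principle}\label{app:particles}

We will move single images in this appendix and whole clusters in the next, so we treat both at once. A \emph{particle system} consists of finitely many positions $y_j\in\Omega$ with masses $m_j>0$ that sum to one. Let $J_1,\dots,J_\ell$ be i.i.d.\ indices with law $(m_j)$, and put
\[
S(v)=\sum_nk(v,y_{J_n}),\qquad Z(v)=\sum_jm_jk(v,y_j),\qquad\U=\sum_jm_j\,\E\log(1+S(y_j)).
\]
The system is \emph{$\eta$-stable} if moving any one particle $i$ to any point of $\Omega$ decreases $\U$ by at most $\eta wm_i$.

Fix a particle $i$. Let $N=\#\{n:J_n=i\}$, and let $S^-$ and $Z^-$ be $S$ and $Z$ with the terms of particle $i$ deleted. For $v$ in the unit ball define
\begin{equation}\label{eq:Phi}
\Phi_i(v)=\E\log\big(1+N+S^-(v)\big)+\sum_{j\ne i}\frac{m_j}{m_i}\,\E\log\big(1+S^-(y_j)+Nk(v,y_j)\big).
\end{equation}
For $v\in\Omega$, the value of $\U$ after moving $i$ to $v$ is $m_i\Phi_i(v)$. So stability says that $\Phi_i(v)\ge\Phi_i(y_i)-\eta w$ on $\Omega$. Conditioning on a draw that equals $i$ and using \eqref{eq:upper} gives
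\begin{equation}\label{eq:hub}
\frac1{m_i}\,\E\frac N{1+S^-(y_j)}\le\min\Big(\ell,\frac1{Z^-(y_j)}\Big).
\end{equation}

\begin{lemma}\label{lem:move}
If $\|v\|\le1$ and $Z^-(v)\le\min_{j\ne i}Z^-(y_j)$, then
\[
\Phi_i(v)-\Phi_i(y_i)\le\log\big(1+e\ell(m_i+2Z^-(v))\big)-\log\big(1+\ell Z(y_i)/2\big).
\]
\end{lemma}

\begin{proof}
At $v$, the first term of \eqref{eq:Phi} is at most $\log(1+\ell m_i+\ell Z^-(v))$, by Jensen's inequality. At $y_i$, it equals $\E\log(1+S(y_i))$, which is at least $\log(1+\ell Z(y_i)/2)$ by \eqref{eq:lower}. By \eqref{eq:hub} and the hypothesis, the second term increases by at most
\[
\sum_{j\ne i}m_jk(v,y_j)\min\Big(\ell,\frac1{Z^-(y_j)}\Big)\le\min(1,\ell Z^-(v)).
\]
To finish, use
\begin{equation}\label{eq:logs}
\log(1+a)+\min(1,a')\le\log(1+e(a+a'))\qquad(a,a'\ge0),
\end{equation}
which holds because $e^{\min(1,a')}\le\min(e,1+ea')$.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:flat}
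Suppose that a particle system is $\frac1{25}$-stable and that all its masses are at most $\kappa/100$. Let $z=\min_\Omega Z$ and $\bar z=\max_jZ(y_j)$. Then $\kappa\le\bar z\le50z$.
\end{lemma}

\begin{proof}
By the definition of $\kappa$, we have $\bar z\ge\sum_jm_jZ(y_j)\ge\kappa$. Choose $i$ with $Z(y_i)=\bar z$, and let $v$ minimize $Z^-$ over $\Omega$. Then $Z^-(v)\le z$, and Lemma~\ref{lem:move} applies. Stability gives
\[
\log(1+\ell\bar z/2)\le\log\big(1+e\ell(m_i+2z)\big)+\min(1,\ell\kappa/25).
\]
By \eqref{eq:logs},
\[
\bar z\le4e^2z+2e^2m_i+2e\kappa/25\le30z+0.4\kappa\le30z+0.4\bar z .\qedhere
\]
\end{proof}

\subsection{The Main Inequality}

Since $\U(u)\ge\LL^*$ for every code, Theorem~\ref{thm:ineq} follows from the next statement.

\begin{proposition}\label{prop:main}
Let $\pmax\le10^{-4}\kappa$ and $g:D\to\Omega$. There are a number $\tau\ge0$ and a random code $u$, independent of $x$ and taking finitely many values, such that
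\begin{gather*}
\E\,\U(u)\le\LL(g)-w\Big(\frac{A(g)}{1250}+\frac\tau{100}-50\frac{\pmax}\kappa V(g)\Big),\\
\E\big[1-k(g(x),u_{c(x)})\big]\le V(g)+\tau .
\end{gather*}
\end{proposition}

\begin{proof}
\textbf{Step 1: Relocation.} As in the variational principle of \citet{ekeland1974}, let $h$ minimize
\[
\U(h)+\frac w{25}\,\mu\{h\ne g\}
\]
over all maps $\operatorname{supp}\mu\to\Omega$. A minimizer exists by compactness and lower semicontinuity. Put $\tau=\mu\{h\ne g\}$. Then
\begin{equation}\label{eq:ek}
\U(h)\le\U(g)-w\tau/25 .
\end{equation}
The system with positions $h(x)$ and masses $\mu(x)\le\pmax$ is $\frac1{25}$-stable. Write $Z_h$ for its function $Z$, define $Z_g$ likewise, and let $z=\min_\Omega Z_h$. Lemma~\ref{lem:flat} gives
\begin{equation}\label{eq:flat}
z\ge\kappa/50,\qquad Z_h(h(x))\le50z\quad\text{for all }x\in\operatorname{supp}\mu .
\end{equation}

\textbf{Step 2: Sparse anchors.} Let $q(x)=Z_g(g(x))>0$ and $X_0=\{x\in\operatorname{supp}\mu:q(x)\le z/2\}$. Define
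\[
\xi=\sum_{x:\,h(x)\ne g(x)}\mu(x)\,\delta_{h(x)},\qquad\chi=\sum_{x\in X_0}\frac{\mu(x)}{q(x)}\,\delta_{g(x)},\qquad Q=\sum_{x\in X_0}\frac{\mu(x)}{q(x)} .
\]
For every $v\in\Omega$ we have $z\le Z_h(v)\le Z_g(v)+\int k(v,\cdot)\,d\xi$. Taking $v=g(x)$ with $x\in X_0$ shows that $\langle\chi,\xi\rangle\ge Qz/2$. By \eqref{eq:flat}, $\langle\xi,\xi\rangle\le50z\tau$. Using $\frac1{q(x)q(y)}\le\frac1{2q(x)^2}+\frac1{2q(y)^2}$ and the symmetry of $k$,
\[
\langle\chi,\chi\rangle\le\sum_{x\in X_0}\frac{\mu(x)}{q(x)^2}\sum_y\mu(y)k(g(x),g(y))=Q .
\]
Since $k$ is positive semidefinite, the Cauchy--Schwarz inequality gives $(Qz/2)^2\le50z\tau Q$. Therefore
\begin{equation}\label{eq:Q}
zQ\le200\tau .
\end{equation}

\textbf{Step 3: The cost of misalignment.} Put $t(x)=\min(1,2q(x)/z)$, so that $q\ge t\kappa/100$. Convexity of $s\mapsto\log(1+e^sS)$ gives
\begin{equation}\label{eq:align}
\LL(g)-\U(g)\ge\E\Big[\Delta^+\frac S{1+S}\Big].
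\end{equation}
Given $(x,x^+)$, the mean of $S/(1+S)$ is at least $\frac13\min(1,\ell q(x))\ge wt(x)/300$, by \eqref{eq:lower}. Hence $\LL(g)-\U(g)\ge\frac w{300}\E[t\Delta^+]$.

Outside $X_0$ we have $\psi(\Delta^+)\le\Delta^+=t\Delta^+$. On $X_0$ we have $\psi(\Delta^+)\le\sqrt{\Delta^+}\le t\Delta^+ +\frac1{4t}$. By \eqref{eq:Q},
\[
A(g)\le\E[t\Delta^+]+zQ/8\le\E[t\Delta^+]+25\tau .
\]
Combining these bounds with \eqref{eq:ek},
\begin{equation}\label{eq:gain}
\LL(g)-\U(h)\ge\frac w{300}\E[t\Delta^+]+\frac{w\tau}{25}\ge\frac{wA(g)}{1250}+\frac{w\tau}{50}.
\end{equation}

\textbf{Step 4: The cost of collapsing.} Let $u$, $N$ and $T$ be as in Lemma~\ref{lem:round}, and write $k_n=k(h(x),h(x_n^-))$. Concavity of the logarithm gives
\[
\log(1+N+T)-\log\Big(1+\sum_nk_n\Big)\le\sum_n\frac{\one\{c(x_n^-)=c(x)\}\,(1-k_n)}{1+\sum_{n'\ne n}k_{n'}} .
\]
Given $x$, each numerator is independent of its denominator. By \eqref{eq:upper} and \eqref{eq:flat},
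\[
\E\,\U(u)-\U(h)\le\pmax V(h)\min(\ell,1/z)\le50w\frac{\pmax}\kappa V(h).
\]
Both $x$ and $x'$ have law $\mu$, so $V(h)\le V(g)+2\tau$. Since $100\pmax/\kappa\le1/100$, the first claim follows from \eqref{eq:gain}. For the second,
\[
\E[1-k(g(x),u_{c(x)})]=\E[1-k(g(x),h(x'))]\le V(g)+\tau.\qedhere
\]
\end{proof}

\section{Proofs of Downstream Guarantees}\label{app:recover}

In this appendix $\Omega=\Sp$. We view a code $u$ as a particle system with masses $p_c$, and use the notation of Appendix~\ref{app:particles}. Put $r=\pmin/\kappa$ and $\bar r=\pmax/\kappa=Br$.

\subsection{Stable Codes Are Separated}

\begin{lemma}\label{lem:sep}
There is an absolute constant $C_0$ with the following property. Suppose that $\bar r\le10^{-3}$, $\beta\ge C_0B$ and $d\ge C_0\beta/r$. If a code $u$ is $\eta$-stable with $\eta=r/C_0$, then $\Delta(u_i,u_j)>1$ for all $i\ne j$.
\end{lemma}

\begin{proof}
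We take $C_0\ge2$. All constants in $O(\cdot)$ are absolute and independent of $C_0$. The average of $Z$ over the sphere is $\kappa$, so $\min_{\Sp}Z\le\kappa$. Lemma~\ref{lem:flat} therefore gives, for every $j$ and whichever particle is deleted,
\begin{equation}\label{eq:Zbounds}
\kappa/50\le Z(u_j)\le50\kappa,\qquad Z^-(u_j)\ge\kappa/100 .
\end{equation}
Also $Z(0)=e^{-\beta}\le\kappa$ and $\min(\ell,1/\kappa)=w/\kappa$. In particular, the right side of \eqref{eq:hub} is at most $100w/\kappa$.

Fix $i$, and put $G(s)=\Phi_i(su_i)$ and $\rho=1-1/\beta$. Every summand in \eqref{eq:Phi} is an average of log-sum-exp functions of $v$, and hence is convex. We study the convexity gap
\[
\mathrm{gap}(G)=(1-\rho)G(0)+\rho G(1)-G(\rho)=\big[G(1)-G(\rho)\big]+\frac{G(0)-G(1)}\beta .
\]
Steps 1 and 2 show that stability makes this gap small. Step 3 shows that a close neighbor makes it large.

\medskip
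\textbf{Step 1: $G(1)-G(\rho)\le\eta w+O(w\beta/d)$.} Let $v=\rho u_i+\sqrt{1-\rho^2}\,\theta$, where $\theta$ is a uniform unit vector orthogonal to $u_i$. Then $v\in\Sp$. Since $1-\rho^2\le2/\beta$, the bound preceding \eqref{eq:kappa} gives
\[
\E_\theta k(v,u_j)\le(1+\zeta)\,k(\rho u_i,u_j),\qquad\zeta=e^{\beta/(d-1)}-1=O(\beta/d).
\]
The expression \eqref{eq:Phi} is concave and increasing in the numbers $k(v,u_j)$. By Jensen's inequality and \eqref{eq:hub},
\[
\E_\theta\Phi_i(v)\le G(\rho)+\zeta\min(1,\ell Z(\rho u_i))+100\,\zeta\,Z(\rho u_i)\,w/\kappa .
\]
The function $Z$ is convex, so $Z(\rho u_i)\le50\kappa$, and the last two terms are $O(\zeta w)$. Stability gives $\Phi_i(v)\ge G(1)-\eta w$, which completes this step.

\medskip
\textbf{Step 2: $G(0)-G(1)\le O(w\bar r)$.} If $e^{-\beta}\le\kappa/1000$, then Lemma~\ref{lem:move} applies with $v=0$ and gives
\[
G(0)-G(1)\le\log(1+3e\ell\kappa/1000)-\log(1+\ell\kappa/100)\le0 .
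\]
So assume that $e^{-\beta}>\kappa/1000$. Then $\kappa/1000\le Z\le50\kappa$ on the set $P=\{0,u_1,\dots,u_K\}$. Let $R_j$ be the sum of $\ell-1$ of the terms of $S(u_j)$, and define
\[
\phi(v)=\E\log(1+S(v))+\ell\sum_jp_j\,\E\log\Big(1+\frac{k(v,u_j)}{1+R_j}\Big).
\]
We claim that for every particle $a$ there is a number $\gamma_a$ such that
\begin{equation}\label{eq:compare}
|\Phi_a(v)-\gamma_a-\phi(v)|=O(w\bar r)\qquad\text{for all }v\in P .
\end{equation}
In proving this, $N$ and $S^-$ refer to particle $a$. We take $\gamma_a=\sum_{j\ne a}\frac{p_j}{p_a}\E\log(1+S^-(u_j))$.

The first terms of $\Phi_a$ and $\phi$ differ by at most $\E\frac N{1+S(v)}\le p_a\min(\ell,1/Z(v))=O(w\bar r)$, by \eqref{eq:upper}. The term $j=a$ of $\phi$ is at most $\ell p_a\E\frac1{1+R_a}=O(w\bar r)$.

Now fix $j\ne a$ and write $k_j=k(v,u_j)$. A subscript $-n$ will mean that the $n$th draw is omitted. Adding the draws equal to $a$ one at a time gives
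\[
\frac1{p_a}\,\E\log\frac{1+S^-(u_j)+Nk_j}{1+S^-(u_j)}=\sum_{n=1}^\ell\E\log\Big(1+\frac{k_j}{1+Y_n}\Big),
\]
where $Y_n=S^-_{-n}(u_j)+k_j\,\#\{n'<n:J_{n'}=a\}$. The variable $S_{-n}(u_j)$ has the law of $R_j$. Both it and $Y_n$ lie between $S^-_{-n}(u_j)$ and $S^-_{-n}(u_j)+N_{-n}$. The derivative of $y\mapsto\log(1+\frac{k_j}{1+y})$ has absolute value at most $k_j/(1+y)^2$. So replacing every $Y_n$ by $R_j$ changes the sum by at most
\[
\ell k_j\,\E\frac{N_{-1}}{(1+S^-_{-1}(u_j))^2}\le k_j\,p_a\min\Big(\ell^2,\frac2{Z^-(u_j)^2}\Big)=O\Big(\frac{k_jp_aw^2}{\kappa^2}\Big).
\]
For $\ell\ge2$ we conditioned here on a draw equal to $a$ and used \eqref{eq:upper} with $n=\ell-2$. For $\ell=1$ the left side is zero. Summing over $j$ with weights $p_j$ gives $O(Z(v)p_aw^2/\kappa^2)=O(w\bar r)$. This proves \eqref{eq:compare}.

The function $\phi$ is convex, and $\nabla\phi(0)=\sum_jb_ju_j$ with all $b_j>0$. Since $\sum_jb_ju_j^\top\nabla\phi(0)=\|\nabla\phi(0)\|^2\ge0$, some particle $a$ has $u_a^\top\nabla\phi(0)\ge0$. For this particle, $\phi(u_a)\ge\phi(0)$. Stability against moving $a$ to $u_i$, together with \eqref{eq:compare} and $\eta\le\bar r$, gives
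\[
\phi(u_i)\ge\phi(u_a)-O(w\bar r)\ge\phi(0)-O(w\bar r).
\]
Applying \eqref{eq:compare} to particle $i$ completes Step 2. By Steps 1 and 2 and the hypotheses,
\begin{equation}\label{eq:gapup}
\mathrm{gap}(G)\le O\Big(w\Big(\eta+\frac\beta d+\frac{\bar r}\beta\Big)\Big)=O\Big(\frac{wr}{C_0}\Big).
\end{equation}

\medskip
\textbf{Step 3: A close neighbor.} Suppose that $\Delta(u_i,u_j)\le1$ for some $j\ne i$. The gap is additive and is nonnegative on each summand of $G$. Hence $\mathrm{gap}(G)\ge\mathrm{gap}(G_j)$, where
\[
G_j(s)=\frac{p_j}{p_i}\,\E\log\big(1+S^-(u_j)+Nk(su_i,u_j)\big)
\]
and $N,S^-$ again refer to particle $i$. Since $u_i^\top u_j\ge1-1/\beta\ge1/2$,
\[
k(u_i,u_j)-k(\rho u_i,u_j)=k(u_i,u_j)\big(1-e^{-u_i^\top u_j}\big)\ge e^{-1}(1-e^{-1/2})\ge1/7 .
\]
Concavity of the logarithm, Jensen's inequality and \eqref{eq:Zbounds} give
\[
G_j(1)-G_j(\rho)\ge\frac{p_j}{7p_i}\,\E\frac N{1+S(u_j)}\ge\frac{p_j}7\cdot\frac\ell{2+50\ell\kappa}\ge\frac{wp_j}{364\kappa}.
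\]
By \eqref{eq:hub}, $G_j(1)-G_j(0)\le100wp_j/\kappa$. Therefore
\[
\mathrm{gap}(G)\ge\frac{wp_j}\kappa\Big(\frac1{364}-\frac{100}\beta\Big)\ge\frac{wr}{400}
\]
once $C_0$ is large, because $\beta\ge C_0$. For large $C_0$ this contradicts \eqref{eq:gapup}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recover}}

\begin{proof}
Take $C\ge C_0$ and write $\mathcal E=(\LL(g)-\LL^*)/w$. Let $\tau$ and the random code $\tilde u$ come from Proposition~\ref{prop:main}. As in the proof of Theorem~\ref{thm:main},
\[
\frac{\E[\U(\tilde u)-\LL^*]}w+\frac{\lambda V(g)}{4000}+\frac\tau{100}\le\mathcal E ,
\]
and all three terms are nonnegative. Let $\eta=r/C_0$. For each value of $\tilde u$, choose a code $u$ that minimizes
\[
\U(u)+\eta w\sum_cp_c\one\{u_c\ne\tilde u_c\}.
\]
This code is $\eta$-stable, so $\Delta(u_c,u_{c'})>1$ for all $c\ne c'$ by Lemma~\ref{lem:sep}. Comparing it with $\tilde u$ shows that the moved clusters have total mass at most $(\U(\tilde u)-\LL^*)/(\eta w)$. Hence
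\[
\E\big[1-k(g(x),u_{c(x)})\big]\le V(g)+\tau+\frac{\mathcal E}\eta\le\Big(\frac{4000}\lambda+100+\frac{C_0}r\Big)\mathcal E\le\frac{4100+C_0}r\,\mathcal E,
\]
where we used $r\le\lambda\le1$. Fix a value of $u$ for which the mean over $x$ obeys this bound.

Use the probe $a_c=u_c$. If it errs on $x\in\Gamma_c$, then $g(x)$ is at least as close to some $u_{c'}$ with $c'\neq c$ as to $u_c$. Thus $\|g(x)-u_c\|\ge\frac12\|u_c-u_{c'}\|$, and $\Delta(g(x),u_c)>1/4$. Since $1-e^{-1/4}>1/5$, Markov's inequality completes the proof.
\end{proof}

\section{Proofs for Heavy Clusters}\label{app:heavy}

Throughout this appendix, $N$ is the number of negatives in the anchor's cluster.

\subsection{Proof of Theorem~\ref{thm:converse}}

\begin{proof}
In each case we find a representation with smaller loss than every cluster-preserving one.

\textbf{(a)} Every cluster-preserving representation has loss at least $\E\log(1+N)$. Put $y=(1-\lambda)/2$ and $\gamma=(1-\lambda)^2/8$. Choose two unit vectors at $\Delta$-distance $\log(1+y)$. They exist because $\beta\ge\log(1/\kappa)>\log32$. Map the two images of each cluster to a uniformly random rotation of this pair, independently across clusters.

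Condition on the anchor's cluster $c$ and on $N$. A negative from another cluster contributes $\kappa$ to the mean of $S$. A negative from $\Gamma_c$ contributes $1-\frac y{2(1+y)}$. The factor $e^{\Delta^+}$ is independent of $S$ and has mean $1+\lambda y/2\le2$. Moreover,
\[
\Big(1+\frac{\lambda y}2\Big)\Big(1-\frac y{2(1+y)}\Big)\le1-\frac{y(1-\lambda-y)}2=1-\gamma .
\]
By Jensen's inequality, the mean loss of an anchor in $\Gamma_c$ is at most
\[
\E\log\big(1+(1-\gamma)N+2\ell\kappa\big)\le\E\log(1+N)+\E\frac{2\ell\kappa-\gamma N}{1+N},
\]
where $N\sim\mathrm{Bin}(\ell,p_c)$. With $N'\sim\mathrm{Bin}(\ell-1,p_c)$,
\[
\E\frac N{1+N}=\ell p_c\,\E\frac1{2+N'}\ge\frac{\ell p_c}2\,\E\frac1{1+N}.
\]
Since $p_c>4\kappa/\gamma$, the correction to $\E\log(1+N)$ is negative for every $c$. So some choice of rotations has loss below $\E\log(1+N)$.

\textbf{(b)} As a function of the off-diagonal entries of the Gram matrix, $\U(u)$ is convex, increasing and invariant under permutations of the clusters. These entries have mean at least $-1/(K-1)$. Averaging over permutations shows that a regular simplex $u$ is an optimal code.

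Since $d\ge K$, there is a unit vector $\theta$ orthogonal to the simplex. For $s\in[0,1]$ define $g_s(c,\pm)=\sqrt{1-s}\,u_c\pm\sqrt s\,\theta$. All inner products are affine in $s$. Put $a=e^{-\beta K/(K-1)}\le\kappa$. At $s=0$ we have $S=N+(\ell-N)a$. Let
\[
w_1=\E\frac N{1+S},\qquad w_2=\E\frac{(\ell-N)a}{1+S}.
\]
Averaged over the signs, the derivative of $\Delta$ in $s$ is $\beta\lambda$ for the positive pair, $\beta$ for a negative in the same cluster, and $-\beta/(K-1)$ for any other negative. Therefore
\[
\frac{d}{ds}\LL(g_s)\Big|_{s=0}=\beta\Big(\lambda(w_1+w_2)-w_1+\frac{w_2}{K-1}\Big).
\]
Let $R$ be the sum of $\ell-1$ terms of $S$. Then $w_1=\frac\ell K\E\frac1{2+R}$, and
\[
w_2=\frac{\ell(K-1)}K\,\E\frac a{1+a+R}\le2(K-1)\kappa w_1 .
\]
The derivative is thus at most $\beta w_1(\lambda+2\lambda K\kappa+2\kappa-1)$, which is negative under the hypotheses.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

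\begin{proof}
Write $M=M(g)$ and $H=H(g)$. Summing the regularity inequality over coordinates and clusters gives $\delta M\le H$.

Let $\nu$ be the law of $g(x)$. The probability that no negative shares the anchor's vertex is $\sum_v\nu(v)(1-\nu(v))^\ell\le2^d/\ell$. Outside this event $S\ge1$. Also, $\Delta^+$ is $2b$ times the Hamming distance between $g(x)$ and $g(x^+)$, and this distance has mean $H$ and is at most $d$. Inequality \eqref{eq:align} holds for every $g$, so
\begin{equation}\label{eq:cube1}
\LL(g)-\U(g)\ge b\,(H-d2^d/\ell).
\end{equation}

Apply Lemma~\ref{lem:round} to $h=g$. Since $\F$ is closed, $g_u\in\G$ for every value of the random code $u$. Since $\alpha=0$ and $g$ is a minimizer, $\LL(g)\le\E\,\U(u)$. Let $N_0$ count the negatives that share both the cluster and the vertex of the anchor. Let $\nu_c$ be the law of $g(x)$ given $x\in\Gamma_c$. Given $x$ and $N$, we have $N_0\sim\mathrm{Bin}(N,\nu_{c(x)}(g(x)))$. Using $S\ge N_0+T$, Jensen's inequality and \eqref{eq:upper},
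\[
\LL(g)-\U(g)\le\E\log\frac{1+N}{1+N_0}\le\E\log\frac1{\nu_{c(x)}(g(x))}.
\]
The right side is the entropy of $g(x)$ given $c(x)$, so it is at most the sum of the conditional entropies of the $d$ coordinates. A bit with minority probability $q$ has entropy at most $q\log(e/q)\le sq+e^{-s}$ for every $s\ge0$. Taking $s=\delta b/2$ gives
\[
\LL(g)-\U(g)\le\frac{\delta b}2M+de^{-\delta b/2}\le\frac b2H+de^{-\delta b/2}.
\]
Comparing this with \eqref{eq:cube1} proves the theorem.
\end{proof}

\end{document}
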